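# Extended supporting hyperplane algorithm with generic parameters for convex MINLP problems given by nonconvex or degenerate constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for the nonsmooth extended supporting hyperplane (ESH) algorithm assumes generalized convex constraint functions whose subdifferentials avoid zero on the boundary. We remove these assumptions for generic parameters by rounding the MILP solution to a dyadic grid before the line search. The objective is linear, the linear constraints define a compact set, and the nonlinear constraints are locally Lipschitz continuous and describe a convex set.

Under the Slater condition, we characterize the subgradient selections for which the algorithm converges from almost every inner point. For path differentiable constraints, every selection that is nonzero on the boundary qualifies. For semialgebraic constraints, and more generally for definable ones, zero subgradients are allowed too. It is enough that the convex set has an interior point, provided that the hyperplanes are slightly shifted and recomputed on rapidly decreasing levels.

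For quasiconvex constraints, we prove finite termination for almost every tolerance without any constraint qualification, if a nonzero subgradient is used whenever one exists. For maxima of functions with locally Lipschitz gradients, this also holds without rounding.

**Keywords:** ESH; Nonsmooth MINLP; Clarke subdifferential; Path differentiability; Semialgebraic functions; Quasiconvexity

## 1 Introduction

The extended supporting hyperplane (ESH) algorithm [8] carries the method of Veinott [13] over to convex MINLP problems. It joins the solution of an MILP relaxation to an inner point and linearizes a constraint where the segment leaves the nonlinear feasible set $C$. Eronen, Kronqvist, Westerlund, Mäkelä and Karmitsa [7] proved that it converges with arbitrary Clarke subgradients if the Slater condition holds and

- **(A1)** the constraint functions are $f^\circ$-quasiconvex;
- **(A2)** zero is not a subgradient of an active constraint function on the level where the hyperplanes are generated.

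With a positive tolerance, the Slater condition is not needed.

The result has been extended in two directions. In [14] the objective may be $f^\circ$-pseudoconvex. Serrano, Schwarz and Gleixner [12] identified the algorithm with Kelley's method applied to a gauge function and, following Lasserre [9], allowed nonconvex functions that describe a convex set. Their functions are differentiable or have a well-behaved generalized directional derivative, as Clarke regular functions do, and nondegeneracy is still assumed. They also point out a limit of the method: for a general Lipschitz description, a Clarke subgradient may cut off feasible points.

In these theorems every boundary point must yield a correct hyperplane, although a run visits only countably many points. The difficulty in exploiting this is that the visited points depend on earlier subgradients, which could steer the algorithm into a null set. We therefore round the MILP solution to a dyadic grid before the line search. The initial grid may be arbitrarily fine. For locally Lipschitz constraints and a convex set $C$, we obtain the following results.

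1. Under the Slater condition, the algorithm converges for all linear data and almost every inner point if and only if the selected subgradient is a nonzero normal at almost every boundary point (Theorem 3.3). Consequently, (A1) can be dropped for path differentiable functions (Theorem 3.5).
2. For semialgebraic functions, and for functions definable in any o-minimal structure, both (A1) and (A2) can be dropped, and the Slater condition is weakened to $\operatorname{int}C\neq\emptyset$ (Theorem 3.7). This holds for almost every inner point. The hyperplanes are shifted and recomputed on rapidly decreasing levels, and there is no stopping test.
3. For quasiconvex functions and almost every tolerance, (A2) can be dropped if a nonzero subgradient is chosen whenever one exists (Theorem 3.8). For path differentiable quasiconvex functions, a countably Lipschitz choice of subgradients and vertex solutions of the MILP problems, the same conclusion holds for the unmodified algorithm of [7] (Theorem 3.9).

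Each hyperplane is computed from one line search and one subgradient. This distinguishes the method from those that estimate a normal from many membership tests [10]. The general idea of avoiding bad points by generic parameters is familiar from subgradient methods, see for example [3].

Section 2 collects the tools. The algorithm and the convergence theorems are given in Section 3. Section 4 contains examples on the role of the assumptions.

## 2 Preliminaries

We write $B(x,r)$ for a closed Euclidean ball and $\operatorname{bd}E$ for the boundary of a set $E$. On the boundary of a convex set, "null" and "almost every" refer to the Hausdorff measure $\mathcal H^{n-1}$. Elsewhere they refer to the Lebesgue measure.

**DEFINITION 2.1.** [5] For a locally Lipschitz continuous $f:\mathbb R^n\to\mathbb R$, put
$$f^\circ(x;d)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t},\qquad \partial f(x)=\{\xi\mid \xi^Td\le f^\circ(x;d)\text{ for all }d\}.$$

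**THEOREM 2.2.** [5] *The set $\partial f(x)$ is the convex hull of the limits of gradients $\nabla f(x_i)$ with $x_i\to x$. Moreover, $f^\circ(x;d)=\max\{\xi^Td\mid\xi\in\partial f(x)\}$, and this function is upper semicontinuous in $(x,d)$.*

**DEFINITION 2.3.** A locally Lipschitz continuous function $f$ is

- *quasiconvex* if its sublevel sets are convex;
- *$f^\circ$-quasiconvex* if $f(y)\le f(x)$ implies $f^\circ(x;y-x)\le0$;
- *path differentiable* [4] if, for every absolutely continuous curve $\gamma$ and almost every $t$,
$$(f\circ\gamma)'(t)=\xi^T\gamma'(t)\quad\text{for all }\xi\in\partial f(\gamma(t)).\tag{1}$$

Convex, concave, Clarke regular and semialgebraic locally Lipschitz functions are path differentiable [4]. The next fact is known, see [1].

**LEMMA 2.4.** *If $f$ is locally Lipschitz continuous and quasiconvex, and $f(y)<f(x)$, then $\xi^T(y-x)\le0$ for all $\xi\in\partial f(x)$.*

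*Proof.* Let $x'$ be a point of differentiability close to $x$. Then $f(y)<f(x')$, so $f\le f(x')$ on $[x',y]$ and $\nabla f(x')^T(y-x')\le0$. The claim follows from Theorem 2.2. □

A set or function is called *definable* if it belongs to a fixed o-minimal structure on the real field [6]. The semialgebraic sets form one such structure. A larger one is $\mathbb R_{\mathrm{an},\exp}$, which contains all functions built from arithmetic operations, maxima, exponentials and logarithms. We need the following standard results from [6]; for the covering estimate see [15].

**THEOREM 2.5.**

(i) *Sets described by first-order formulas in definable sets are definable. A definable function on $\mathbb R^n$ is $C^1$ outside a closed definable set of dimension less than $n$. A nonempty definable $E\subset\mathbb R^n$ satisfies $\dim\operatorname{bd}E<n$ and $\dim(\operatorname{cl}E\setminus E)<\dim E$.*

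(ii) *A bounded definable set of dimension at most $k$ can be covered by $O(d^{-k})$ balls of radius $d$ as $d\downarrow0$. A definable set is $\mathcal H^{n-1}$-null if and only if its dimension is at most $n-2$.*

(iii) *Let $\omega:(0,1)\to(0,\infty)$. If $\omega$ is semialgebraic, then $\omega(d)\ge d^N$ for some $N$ and all small $d$. If $\omega$ is definable in $\mathbb R_{\mathrm{an},\exp}$, then $1/\omega(d)$ is bounded, for small $d$, by a fixed iterate of the exponential function evaluated at $1/d$.*

Finally, let $K$ be closed and convex with $B(x^0,r)\subset K$. Its *gauge* centered at $x^0$ is
$$\varphi(x)=\inf\{t>0\mid x-x^0\in t(K-x^0)\}.$$
It is $(1/r)$-Lipschitz, and $K=\{\varphi\le1\}$. For $z\notin K$, the segment $[x^0,z]$ meets $\operatorname{bd}K$ only at $x^0+(z-x^0)/\varphi(z)$. We take the use of the gauge in the analysis of ESH from [12].

## 3 The ESH algorithm

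We first state the algorithm and reduce its convergence to two properties of the hyperplanes. These properties are then verified for each class of constraint functions.

### 3.1 The algorithm with rounding

Consider the problem
$$\min\ c^Tx\quad\text{s.t.}\quad g_m(x)\le0,\ \ m=1,\dots,M,\qquad x\in L\cap Y.\tag{P}$$
Here the $g_m:\mathbb R^n\to\mathbb R$ are locally Lipschitz continuous, $L$ is a compact polyhedron, and $Y$ requires some of the coordinates to be integers. We call $(c,L,Y)$ the *linear data*. Put
$$F=\max_m g_m,\qquad C_\tau=\{x\mid F(x)\le\tau\},\qquad C=C_0.$$
Throughout, $C$ is convex and (P) is feasible. An index $m$ is *active* at $x$ if $g_m(x)=F(x)$. A *selection* is any map $\sigma$ such that, at each $x$, we have $\sigma(x)\in\partial g_m(x)$ for some active $m$.

The parameters are an inner point $x^0$, denoted $x_{\mathrm{NLP}}$ in [7], levels $\tau_j\ge0$ with $F(x^0)<\tau_j$, and shifts $\delta_j\ge0$. For $z\in\mathbb R^n$ we define a set $H_j(z)$ as follows.

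Suppose that $F(z)>\tau_j$. Bisection on $[x^0,z]$ with the test $F\le\tau_j$ converges to a point $x=x_j(z)\in\operatorname{bd}C_{\tau_j}$. As in the theory of [7], we assume that this point is found exactly. If $\sigma(x)^T(x-x^0)\ne0$, put
$$a=\frac{\sigma(x)}{\sigma(x)^T(x-x^0)},\qquad\text{so that}\qquad a^T(z-x^0)=\frac{\|z-x^0\|}{\|x-x^0\|}.\tag{2}$$
If this ratio exceeds $1+\delta_j$, let
$$H_j(z)=\{y\mid a^T(y-x^0)\le1+\delta_j\}.$$
In all other cases let $H_j(z)=\mathbb R^n$.

If $\tau_j=\tau$ and $\delta_j=0$ for all $j$, we speak of the *fixed level* $\tau$ and write $x(z)$ and $H(z)$. The hyperplane is then the usual one, $\sigma(x)^T(y-x)=0$, and it never has to be recomputed.

Let $G_j=2^{-j}\mathbb Z^n$. These grids are nested, and their points are called *dyadic*.

**Algorithm 3.1** The ESH algorithm with rounding

Choose a tolerance $\varepsilon_g\ge0$ and an initial precision $j\ge1$. Set $Z=\emptyset$ and $k=1$.

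1. Minimize $c^Tx$ over $L\cap Y\cap\bigcap_{z\in Z}H_j(z)$. If this set is empty, increase $j$ by one and repeat the step. Otherwise call the solution $x^k_{\mathrm{MILP}}$.
2. If $F(x^k_{\mathrm{MILP}})\le\varepsilon_g$, stop.
3. Let $z^k$ be a point of $G_j$ nearest to $x^k_{\mathrm{MILP}}$, and add it to $Z$.
4. If $x^k_{\mathrm{MILP}}\in H_j(z^k)$, increase $j$ by one.
5. Increase $k$ by one and return to step 1.

The algorithm of [7] corresponds to the fixed level $\varepsilon_g/2$ with $z^k=x^k_{\mathrm{MILP}}$.

We say that the algorithm *converges* if it stops at a global minimizer of (P), or generates an infinite sequence all of whose accumulation points are global minimizers. As in [7], an *$\varepsilon_g$-feasible global minimizer* is a point $x\in L\cap Y$ with $F(x)\le\varepsilon_g$ whose objective value is at most the optimal value of (P).

Fix an integer $R$ such that $B(0,R)$ contains $x^0$ and all points within distance $\sqrt n$ of $L$. This ball contains every $z^k$.

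**LEMMA 3.1.** *Let $K\supset C$ be closed, and suppose that*

- **(S1)** *for all large $j$, we have $K\cap L\subset H_j(z)$ for every $z\in G_j\cap B(0,R)$;*
- **(S2)** *each $\bar x\in L\setminus K$ has a neighbourhood $U$ such that, for all large $j$, we have $H_j(z)\cap U=\emptyset$ for every $z\in G_j\cap U$.*

*Then Algorithm 3.1 without step 2 generates an infinite sequence, and its accumulation points minimize $c^Tx$ over $K\cap L\cap Y$.*

*Proof.* By (S1), step 1 always ends. Suppose that $j$ is constant from some iteration on. Then $x^k_{\mathrm{MILP}}\notin H_j(z^k)$ for all large $k$, so $z^k$ was not in $Z$ before iteration $k$. This is impossible, because $G_j\cap B(0,R)$ is finite. Hence $j\to\infty$ and $z^k-x^k_{\mathrm{MILP}}\to0$.

Let $\bar x\in L\cap Y$ be an accumulation point. By (S1), $c^T\bar x$ is at most the minimum over $K\cap L\cap Y$. If $\bar x\notin K$, take $U$ from (S2) and a large $k$ with $z^k\in U$. Every later iterate lies in $H_j(z^k)$ for the current value of $j$, and thus outside $U$. This contradicts the choice of $\bar x$. □

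When $C_\tau$ is convex, call a point $x\in\operatorname{bd}C_\tau$ *good* if $\sigma(x)\ne0$ and the hyperplane $\sigma(x)^T(y-x)=0$ supports $C_\tau$.

**LEMMA 3.2.** *Consider a fixed level $\tau>F(x^0)$ such that $C_\tau$ is convex.*

(i) *If $x(z)$ is good, then $C_\tau\subset H(z)$. Each $\bar x\notin C_\tau$ has a neighbourhood $U$ such that $H(z)\cap U=\emptyset$ whenever $z\in U$ and $x(z)$ is good.*

(ii) *Suppose that $x(z)$ is good for every dyadic $z\notin C_\tau$. If $\varepsilon_g=\tau=0$, the algorithm converges. If $\varepsilon_g>\tau$, it stops at an $\varepsilon_g$-feasible global minimizer.*

*Proof.* Let $B(x^0,r)\subset C_\tau$, and let $\varphi$ be the gauge of $C_\tau$. A supporting hyperplane misses $x^0$. So, if $x(z)$ is good, the vector $a$ in (2) is defined and $a^T(y-x^0)\le1$ on $C_\tau$. It follows that $\|a\|\le1/r$. Since $a^T(z-x^0)=\varphi(z)>1$, we have
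$$a^T(y-x^0)\ge\varphi(z)-\|y-z\|/r>1$$
for $y$ and $z$ close to $\bar x$. This proves (i).

In (ii), Lemma 3.1 applies with $K=C_\tau$. No feasible point is ever cut off, so every iterate has objective value at most the optimal value of (P). Accumulation points satisfy $F\le\tau$, and both claims follow. □

### 3.2 Constraint functions without generalized convexity

We begin by determining exactly which selections work on level zero.

**THEOREM 3.3.** *Suppose that $D=\{x\mid F(x)<0\}$ is nonempty, and consider Algorithm 3.1 on the fixed level $0$ with a selection $\sigma$. The following statements are equivalent.*

(a) *Almost every point of $\operatorname{bd}C$ is good.*

(b) *For all linear data such that (P) is feasible, and every initial precision, the algorithm with $\varepsilon_g=0$ converges for almost every $x^0\in D$.*

*If (a) holds, the exceptional set of inner points can be chosen to depend only on $C$ and $\sigma$. Outside this set the algorithm stops at an $\varepsilon_g$-feasible global minimizer for every $\varepsilon_g>0$. The set is empty if all boundary points are good.*

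*Proof.* Let $N$ be the set of boundary points that are not good.

Assume (a). If $x(z)\in N$, then $x^0$ belongs to
$$\{z+s(x-z)\mid x\in N,\ s\ge1\}.$$
This is a locally Lipschitz image of the $\mathcal H^n$-null set $N\times[1,\infty)$, so it is null. So is the union of these sets over all dyadic $z$. For $x^0$ outside the union, Lemma 3.2 (ii) applies. This proves (b) and the additional claims.

Now assume that $N$ is not null. Choose $x^*\in\operatorname{bd}C$ such that every neighbourhood of $x^*$ meets $N$ in a non-null set. The set $\{x^*+s(x^*-w)\mid w\in D,\ s>0\}$ is open and disjoint from $C$. Take a dyadic point $z$ in it. For $x\in\operatorname{bd}C$ near $x^*$, the ray from $z$ through $x$ meets $D\subset\operatorname{int}C$ beyond $x$. Hence $x$ is the first point of $C$ on this ray.

The first point of $C$ on the ray with direction $u$ is $z+u/\psi(u)$, where
$$\psi(u)=\sup\{t>0\mid u\in t(C-z)\}.$$
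The function $\psi$ is finite, positive and concave on the interior of the cone generated by $C-z$. Thus the first point depends locally Lipschitz continuously on the direction. Consequently, the directions from $z$ to the points of $N$ near $x^*$ form a non-null subset of the unit sphere. Each of these rays meets $D$ in a set of positive length. By Fubini's theorem in polar coordinates, the set $E$ of inner points $x^0\in D$ with $x(z)\in N$ is not null.

For $x^0\in E$, either $H(z)=\mathbb R^n$, or $H(z)$ is a half-space that misses some rational point of $\operatorname{int}C$. By countability there is a rational $y\in\operatorname{int}C$ such that, for a non-null set of inner points, either $H(z)=\mathbb R^n$ or $y\notin H(z)$.

Take $L=[z,y]$, $Y=\mathbb R^n$, $c=y-z$, and an initial precision with $z\in G_j$. Then $x^1_{\mathrm{MILP}}=z^1=z$. In the first case all iterates equal the infeasible point $z$. In the second case $H(z)$ misses $L$, and every later subproblem is infeasible. So (b) fails. □

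Under (A1) and (A2) every boundary point is good. The next lemma shows that normality at almost every point requires no convexity of the function. For definable functions it also follows from the projection formula of [2].

**LEMMA 3.4.** *Let $\operatorname{int}C\ne\emptyset$, and let $g$ be path differentiable with $g\le0$ on $C$. At almost every $x\in\operatorname{bd}C$ with $g(x)=0$, all elements of $\partial g(x)$ are orthogonal to a supporting hyperplane of $C$ at $x$.*

*Proof.* Locally, after a rotation, $\operatorname{bd}C$ is parametrized by $\Gamma(u)=(u,h(u))$, where $h$ is convex and Lipschitz on an open cube of $\mathbb R^{n-1}$. Put $q=g\circ\Gamma$. By Rademacher's theorem, $h$ and $q$ are differentiable almost everywhere. At such points consider, for $i=1,\dots,n-1$, the equalities
$$g^\circ(\Gamma(u);\partial_i\Gamma(u))=\partial_iq(u)=-g^\circ(\Gamma(u);-\partial_i\Gamma(u)).\tag{3}$$
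The set where (3) fails is measurable by Theorem 2.2. By (1), it meets every line parallel to the $i$th axis in a null set. Hence it is null.

Let $u$ satisfy (3) for all $i$, and let $q(u)=0$. Since $q\le0$, we have $\nabla q(u)=0$. Then (3) gives $\xi^T\partial_i\Gamma(u)=0$ for all $i$ and all $\xi\in\partial g(\Gamma(u))$. The vectors $\partial_i\Gamma(u)$ span the directions of the tangent hyperplane, which supports $C$. □

**THEOREM 3.5.** *Suppose that $D\ne\emptyset$ and that each $g_m$ is path differentiable or $f^\circ$-quasiconvex. Let $\sigma(x)\ne0$ at almost every $x\in\operatorname{bd}C$; under (A2) this holds for every selection. Then, for almost every $x^0\in D$, Algorithm 3.1 on the fixed level $0$ converges if $\varepsilon_g=0$, and stops at an $\varepsilon_g$-feasible global minimizer if $\varepsilon_g>0$.*

*Proof.* If $g_m$ is $f^\circ$-quasiconvex and active at $x\in\operatorname{bd}C$, then $\xi^T(y-x)\le0$ for all $\xi\in\partial g_m(x)$ and $y\in C$. Lemma 3.4 applies to the other constraints. Hence condition (a) of Theorem 3.3 holds. □

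### 3.3 Degenerate definable constraint functions

If the gradient vanishes on $\operatorname{bd}C$, the hyperplanes have to be generated on a positive level. The set $C_\tau$ may then be nonconvex, and its tangent hyperplanes may cut into $C$. We show that for definable functions they cut only slightly, except near a set of codimension two.

The next lemma is a uniform variant, for convex sets, of the genericity of Thom's $a_f$ condition [11]. We give a direct proof.

**LEMMA 3.6.** *Let the $g_m$ be definable and let $\operatorname{int}C\ne\emptyset$. There are a closed definable set $\Sigma\subset\operatorname{bd}C$ with $\dim\Sigma\le n-2$ and a definable function $\omega:(0,1)\to(0,1)$ with the following property. For every selection $\sigma$,*
$$\sigma(x)^T(y-x)<0$$
*whenever, for some $d\in(0,1)$,*
$$\|x\|,\|y\|\le1/d,\qquad B(y,d)\subset C,\qquad\operatorname{dist}(x,\Sigma)\ge d,\qquad0<F(x)\le\omega(d).\tag{4}$$

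*Proof.* Let $S_m$ be the set of points that have no neighbourhood on which $g_m$ is $C^1$. For $y\in\operatorname{int}C$, put
$$A_{m,y}=\{x\notin S_m\mid g_m(x)>0,\ \nabla g_m(x)^T(y-x)\ge0\},\qquad W_y=\bigcup_m(S_m\cup A_{m,y})\setminus C.$$
If $F(x)>0$ and $x\notin W_y$, then $\sigma(x)^T(y-x)<0$. Moreover, for points $y_0,\dots,y_n\in\operatorname{int}C$,
$$y\in\operatorname{conv}\{y_0,\dots,y_n\}\quad\text{implies}\quad W_y\subset W_{y_0}\cup\dots\cup W_{y_n}.\tag{5}$$

Fix $y$, and let $E=\bigcup_m(S_m\cup\operatorname{bd}A_{m,y})\setminus C$. Then $\dim E<n$. We claim that
$$\operatorname{cl}W_y\cap\operatorname{bd}C\subset\operatorname{cl}E\setminus E.\tag{6}$$
Let $\bar x\in\operatorname{bd}C\setminus\operatorname{cl}E$, and suppose that $x\in W_y$ is sufficiently close to $\bar x$. Let $x'$ be the first point of $C$ on $[x,y]$. By continuity of the gauge centered at $y$, the point $x'$ is also close to $\bar x$. Thus the segment $[x,x')$ misses both $C$ and $E$.

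In particular, $x\in A_{m,y}$ for some $m$. The segment is connected and misses $\operatorname{bd}A_{m,y}$, so it lies in $A_{m,y}$. Therefore $g_m$ is nondecreasing along it, and $g_m(x')\ge g_m(x)>0$. This contradicts $x'\in C$ and proves (6).

By (6) and Theorem 2.5, each set $\operatorname{cl}W_y\cap\operatorname{bd}C$ is null. The union of these sets over $y\in\operatorname{int}C$ is definable. By (5) it equals the union over rational $y$, so it is null as well. Its dimension is therefore at most $n-2$. Let $\Sigma$ be its closure.

Fix $d$. We show that there is $t\in(0,1]$ such that $x\notin W_y$ whenever (4) holds with $t$ in place of $\omega(d)$. Otherwise there are convergent sequences $x_i\to\bar x$ and $y_i\to\bar y$ satisfying the first three conditions of (4), with $x_i\in W_{y_i}$ and $F(x_i)\to0$. Then $\bar x\in\operatorname{bd}C\setminus\Sigma$ and $\bar y\in\operatorname{int}C$. The $y_i$ eventually lie in a fixed simplex contained in $\operatorname{int}C$. Now (5) gives $\bar x\in\Sigma$, a contradiction.

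Define $\omega(d)$ as half the supremum of the admissible values of $t$. This function is definable. □

It remains to keep all line searches away from $\Sigma$. For this we need a quantitative version of the null set argument in Theorem 3.3.

**THEOREM 3.7.** *Let the $g_m$ be definable and let $\operatorname{int}C\ne\emptyset$. Choose $\delta_j=2^{-j}$ and positive levels $\tau_j\to0$ such that*
$$\tau_j\le\omega(4^{-nj})\quad\text{for all large }j.\tag{7}$$
*Then, for almost every $x^0\in\operatorname{int}C$, Algorithm 3.1 without step 2 converges for every selection and all linear data such that (P) is feasible.*

*The choice $\tau_j=2^{-j^2}$ satisfies (7) for all semialgebraic constraints. The choice $\tau_1=1$, $\tau_{j+1}=e^{-1/\tau_j}$ satisfies (7) for all constraints definable in $\mathbb R_{\mathrm{an},\exp}$.*

*Proof.* The last two claims follow from Theorem 2.5 (iii). Put $d_j=\delta_j^{2n}=4^{-nj}$.

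*Choice of the inner point.* Fix a positive integer $R$. We show that almost every $x^0\in B(0,R)$ satisfies, for all large $j$,
$$\operatorname{dist}\big(z+s(x^0-z),\Sigma\big)\ge d_j\quad\text{for all }z\in G_j\cap B(0,R),\ s\in[\delta_j/2,1].\tag{8}$$
We may assume that $\Sigma\neq\emptyset$, so that $n\ge2$. Cover $\Sigma\cap B(0,R+1)$ by $O(d_j^{2-n})$ balls of radius $d_j$. If (8) fails for $z$ and $s$, then $z+s(x^0-z)$ is within $2d_j$ of one of the centers $w$. Hence $x^0$ is within $4d_j/\delta_j$ of the point $z+(w-z)/s$, which lies on a fixed line through $z$ and $w$.

There are $O(\delta_j^{-n})$ choices of $z$. So the inner points that violate (8) are contained in a set of measure
$$O\big(\delta_j^{-n}\,d_j^{2-n}\,(d_j/\delta_j)^{n-1}\big)=O(d_j\delta_j^{1-2n})=O(2^{-j}).$$
The Borel–Cantelli lemma proves the claim. We discard the exceptional sets for all integers $R$.

Now fix a remaining point $x^0$ with $B(x^0,r)\subset C$. Fix also the linear data and the corresponding $R$. We verify (S1) and (S2) for $K=C$.

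*An estimate for the normals.* Let $j$ be large, let $z\in G_j\cap B(0,R)$ with $F(z)>\tau_j$, and put $x=x_j(z)$. Suppose that
$$\rho:=\frac{\|z-x^0\|}{\|x-x^0\|}>1+\delta_j.\tag{9}$$
Then $x=z+s(x^0-z)$ with $s=1-1/\rho\ge\delta_j/2$. By (7) and (8), Lemma 3.6 applies to $x$ with $d=d_j$. Taking $y=x^0$ gives $\sigma(x)^T(x-x^0)>0$. Thus the vector $a$ in (2) is defined, and
$$a^T(y-x^0)<1\quad\text{whenever }B(y,d_j)\subset C\text{ and }\|y\|\le1/d_j.\tag{10}$$
For large $j$ this covers all $y\in B(x^0,r/2)$. Hence $\|a\|\le2/r$.

*Property (S1).* If $H_j(z)\ne\mathbb R^n$, then (9) holds. For $w\in C\cap L$, put $y=x^0+(w-x^0)/(1+\delta_j)$. By convexity,
$$B\big(y,\ r\delta_j/(1+\delta_j)\big)\subset C,$$
and this radius exceeds $d_j$ for large $j$. So (10) gives $a^T(w-x^0)<1+\delta_j$, that is, $w\in H_j(z)$.

*Property (S2).* Let $\varphi$ be the gauge of $C$ centered at $x^0$, and let $\bar x\in L\setminus C$. Choose $\eta>0$ and a closed ball $U\subset B(0,R)$ around $\bar x$ such that $\varphi\ge1+3\eta$ on $U$ and $\operatorname{diam}U\le\eta r/2$.

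For large $j$ we have $F>\tau_j$ on $U$. By compactness, the points $x\in B(0,R)$ with $F(x)=\tau_j$ satisfy $1<\varphi(x)\le1+o(1)$ uniformly. Thus, for large $j$ and all $z\in G_j\cap U$,
$$\rho=\frac{\varphi(z)}{\varphi(x_j(z))}\ge1+2\eta.$$
In particular (9) holds. For every $y\in U$ we obtain
$$a^T(y-x^0)\ge\rho-\frac2r\|y-z\|\ge1+\eta>1+\delta_j.$$
Hence $H_j(z)\cap U=\emptyset$, and Lemma 3.1 completes the proof. □

### 3.4 Degenerate quasiconvex constraint functions

For quasiconvex functions all the sets $C_\tau$ are convex. A fixed positive level is then sufficient, and neither definability nor an interior point of $C$ is needed.

**THEOREM 3.8.** *Let the $g_m$ be quasiconvex and let $F(x^0)\le0$. Suppose that $\sigma(x)\ne0$ whenever an active function has a nonzero subgradient at $x$. Then, for almost every $\varepsilon_g>0$, Algorithm 3.1 on the fixed level $\tau=\varepsilon_g/2$ stops at an $\varepsilon_g$-feasible global minimizer. If the $g_m$ are also path differentiable, this holds for every selection.*

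*Proof.* Discard the countably many levels $\tau$ for which $\{F=\tau\}$ has an interior point. For the other $\tau>0$, the open convex set $\{F<\tau\}$ is dense in $C_\tau$, and hence equals $\operatorname{int}C_\tau$. By Lemma 2.4,
$$\text{every }x\text{ with }F(x)=\tau\text{ and }\sigma(x)\ne0\text{ is a good point of }\operatorname{bd}C_\tau.\tag{11}$$

For a dyadic $z$ and an index $m$, put $v=z-x^0$ and $\psi(s)=g_m(x^0+sv)$ for $s\in[0,1]$. Let $T$ be the set where $\psi'$ is zero or does not exist. Since $\psi$ is Lipschitz, the measure of $\psi(T)$ is at most $\int_T|\psi'|=0$. Discard the sets $\psi(T)$ for all $z$ and $m$.

Let $\tau$ be a remaining level, and let $m$ be active at $x(z)=x^0+sv$. Then $\psi'(s)$ exists and is nonzero. Since $g_m^\circ(x(z);\pm v)\ge\pm\psi'(s)$, we have $\partial g_m(x(z))\ne\{0\}$. So $x(z)$ is good by (11), and Lemma 3.2 (ii) applies.

If $g_m$ is path differentiable, add to $T$ the null set where (1) fails along the segment. Then every $\xi\in\partial g_m(x(z))$ satisfies $\xi^Tv=\psi'(s)\ne0$. □

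If $\varepsilon_g\to0$ through admissible values, compactness shows that every accumulation point of the final solutions is a global minimizer of (P).

### 3.5 The algorithm without rounding

Without rounding, the segments depend on $\tau$, and the preceding proof breaks down. It can be repaired when this dependence is sufficiently regular.

Call a map *countably Lipschitz* if its domain is a countable union of sets on each of which it is Lipschitz. For example, suppose that each $g_m$ is a maximum of finitely many functions with locally Lipschitz gradients. Then $g_m$ is path differentiable, and any selection that returns the gradient of an active piece is countably Lipschitz.

**THEOREM 3.9.** *Let the $g_m$ be quasiconvex and path differentiable, let $\sigma$ be countably Lipschitz, and let $F(x^0)\le0$. Consider the algorithm of [7], that is, the fixed level $\tau=\varepsilon_g/2$ with $z^k=x^k_{\mathrm{MILP}}$. Suppose that each MILP solution is a vertex of the polytope obtained by fixing its integer coordinates. Then, for almost every $\varepsilon_g>0$, the algorithm stops at an $\varepsilon_g$-feasible global minimizer.*

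*Proof.* We only consider levels for which (11) holds. Call a quantity computed by the algorithm *rectifiable* if there are countably many Lipschitz maps $\gamma_i$ on $\mathbb R$ with the following property: for almost every $\tau$, in every run on level $\tau$ that computes the quantity, it equals $\gamma_i(\tau)$ for some $i$. Lipschitz maps extend from subsets of $\mathbb R$ to $\mathbb R$. Hence a countably Lipschitz function of finitely many rectifiable quantities is rectifiable.

Write $x^k=x(x^k_{\mathrm{MILP}})$. We prove by induction that $x^k$ is good for almost every $\tau$, and that the corresponding vector $a^k$ in (2) is rectifiable. Assume this for all indices below $k$.

The vertex $x^k_{\mathrm{MILP}}$ solves $n$ independent linear equations. Each of them comes from a constraint of $L$, fixes an integer coordinate, or has the form $(a^i)^T(x-x^0)=1$ with $i<k$. There are countably many such systems. By Cramer's rule, $x^k_{\mathrm{MILP}}$ is rectifiable.

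Let $X$ be one of its Lipschitz maps, with constant $\Lambda$. Put $q(\tau)=\varphi_\tau(X(\tau))$, where $\varphi_\tau$ is the gauge of $C_\tau$ centered at $x^0$. Fix $\alpha>0$, and choose $r>0$ with $B(x^0,r)\subset C_\alpha$. Since $\varphi_\tau$ is nonincreasing in $\tau$,
$$q(\tau')-q(\tau)\le\frac{\Lambda}{r}(\tau'-\tau)\qquad\text{for }\alpha\le\tau<\tau'.$$
Thus $q$ differs from a monotone function by a linear one on $[\alpha,\infty)$, and it is differentiable almost everywhere. Its points of differentiability are covered by the sets
$$\{\tau\mid|q(\tau')-q(\tau)|\le l|\tau'-\tau|\text{ whenever }|\tau'-\tau|\le1/l\},\qquad l=1,2,\dots$$
On the intersection of such a set with an interval of length $1/l$, the function $q$ is Lipschitz. It follows that
$$x^k=x^0+\frac{x^k_{\mathrm{MILP}}-x^0}{\varphi_\tau(x^k_{\mathrm{MILP}})}$$
is rectifiable.

Let $\gamma$ be one of the Lipschitz maps for $x^k$, and put $T_m=\{\tau\mid g_m(\gamma(\tau))=\tau\}$. Almost every $\tau\in T_m$ is a non-isolated point of $T_m$ at which (1) holds. At such a point,
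$$\xi^T\gamma'(\tau)=(g_m\circ\gamma)'(\tau)=1\quad\text{for all }\xi\in\partial g_m(\gamma(\tau)).$$
Hence $\sigma(x^k)\ne0$ for almost every $\tau$, and $x^k$ is good by (11). By (2), $a^k$ is a countably Lipschitz function of $x^k$. This completes the induction.

For almost every $\tau$, therefore, all the points $x^k$ are good. By Lemma 3.2 (i), no feasible point is cut off, and each $\bar x\notin C_\tau$ has a neighbourhood containing at most one iterate. An infinite run would thus accumulate in $C_\tau$. This is impossible, since its iterates satisfy $F>2\tau$. □

Sard's theorem gives (A2) on almost every level for functions of class $C^n$. The regularity needed in Theorem 3.9 does not depend on the dimension.

## 4 Examples

### 4.1 A degenerate polynomial constraint

Consider the problem
$$\begin{aligned}\min\quad&-x_1-4x_2\\ \text{s.t.}\quad&x_2^3(1+x_1^2)^3\le0,\\ &x_1+3x_2\le4,\quad0\le x_1\le4,\quad-2\le x_2\le1,\quad x_2\in\mathbb Z.\end{aligned}$$
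Here $C=\{x_2\le0\}$, the minimizer is $(4,0)$, and the first MILP solution is $(1,1)$. Run the algorithm of [7] from any $x^0\in(1,2)\times(-2,0)$.

If $\varepsilon_g=0$, the gradient at the boundary point vanishes and the algorithm stalls. If $0<\varepsilon_g<2$, the line search ends at a point with first coordinate $u\in(1,2)$. The resulting inequality is
$$x_2\le\Big(\frac{\varepsilon_g}2\Big)^{1/3}\,\frac{1+3u^2-2ux_1}{(1+u^2)^2}.$$
It excludes $x_2=1$. The next MILP solution is therefore $\big((1+3u^2)/(2u),\,0\big)$, which is feasible, and the algorithm stops. Its first coordinate is less than $13/4$, so the objective error exceeds $3/4$ however small the tolerance is. Theorem 3.7 applies to this problem with $\tau_j=2^{-j^2}$.

### 4.2 An invalid subgradient at one point

The following function is modelled on the counterexample in [12]:
$$g(x)=\max\{x_1,x_2\}+\tfrac12\max\{0,\min\{x_1,\,x_2-x_1\}\}.$$
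The set $C$ is the nonpositive quadrant. The components of every gradient sum to at least one, so (A2) holds. However, $(-\tfrac12,\tfrac32)\in\partial g(0)$. For $x^0=(-1,-1)$ and $z=(1,1)$, this subgradient gives the inequality $3x_2\le x_1$, which cuts off $(-1,0)\in C$.

Since $g$ is semialgebraic, Theorem 3.5 applies with every selection. Invalid hyperplanes thus occur only for a null set of inner points, and this set can be nonempty.

### 4.3 Invalid subgradients at every point

Let $\chi\ge0$ be a nonzero $C^1$ function supported in $[1,2]$ with $|\chi'|\le\frac12$. Put
$$g(x)=x_2+\sum_{i\ge1}2^{-i}\chi(2^ix_2)\sin(2^ix_1).$$
This function is Lipschitz and vanishes on $\{x_2=0\}$. Off this line, its partial derivative in $x_2$ lies in $[\frac12,\frac32]$. So $C=\{x_2\le0\}$ and (A2) holds.

Choose $s$ with $\chi(s)>0$. The gradient equals $(\chi(s),1)$ at all points $2^{-i}(2\pi l,s)$ with $l\in\mathbb Z$. This vector is therefore a subgradient at every boundary point. If it is selected, no boundary point is good. By Theorem 3.3, the assumption on the $g_m$ in Theorem 3.5 cannot be weakened to local Lipschitz continuity.

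### 4.4 Zero subgradients on every level

Let $E\subset\mathbb R$ be a measurable set such that both $E$ and its complement meet every interval in positive measure. Put
$$\psi(t)=\int_0^t\mathbf 1_E(s)\,ds,\qquad g(x)=\psi(\|x\|-1).$$
Then $g$ is Lipschitz and quasiconvex, and $C$ is the unit ball. The gradient vanishes on a dense set, so $0\in\partial g(x)$ for every $x$.

Thus (A2) fails on every level, while Theorem 3.8 applies. Since $\sigma\equiv0$ is a selection, some restriction on $\sigma$ in that theorem is necessary.

## 5 Concluding remarks

With a rounded line search target and a generic inner point, the ESH algorithm needs no generalized convexity of path differentiable constraint functions, as long as they describe a convex set, the Slater condition holds and the boundary subgradients are nonzero. For definable descriptions of a convex set with nonempty interior, shifted hyperplanes on rapidly decreasing levels remove the nondegeneracy assumption as well. For quasiconvex functions, a generic tolerance and a preference for nonzero subgradients serve the same purpose.

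The results assume exact line searches and give no iteration bounds. Theorem 3.7 has no stopping test, because its early hyperplanes may be invalid, and its levels soon fall below floating-point precision. We do not know whether rounding can be omitted in Theorems 3.5 and 3.7.
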